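# Sharp Trade-offs Between Dimension and Amplitude for Abstractions of Discrete-Time Linear Stochastic Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of abstracting a linear stochastic control subsystem in fewer dimensions than the linear construction allows. The subsystem is stabilizable and has Gaussian noise and unconstrained inputs. Its abstraction has continuous dynamics on $\mathbb R^d$ and is related to it by a stochastic pseudo-simulation function. The answer depends on two integers: the least dimension $n_*$ of a noise-free linear abstraction, and an effective number $r$ of internal inputs. In the first part, we prove lower bounds for $d<n_*$. No noise-free abstraction exists. If the abstraction has independent additive noise with a density, then $d\ge r+1$, and internal inputs of size $R$ force a state amplitude of order at least $R^{(n_*-1)/(d-1)}$. If $d=r+1$ and the pseudo-simulation function is continuous, the bound becomes $R^{n_*-r}$. Both exponents exceed the value $n_*/d$ given by a volume count. In the second part, we attain both orders with smooth abstractions whose gains and noise constant are arbitrarily close to those of the linear one. A subsystem with 25 states illustrates the results.

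## I. Introduction

Controllers for a large network are often designed on a substitute network, in which each subsystem is replaced by an abstraction with fewer states. Lavaei, Soudjani, Majumdar and Zamani [1] developed this approach for discrete-time stochastic systems whose abstractions carry their own, independent noise. For linear subsystems, they obtain linear abstractions from three matrix equations, which are to be solved in the lowest possible dimension. They also observe that removing the abstract noise improves their error constant [1, Remark 5.2]. Their definitions, however, admit nonlinear abstractions. This leaves open how much further the dimension can be reduced, and at what cost.

The matrix equations go back to Girard and Pappas [2] and to Rungger and Zamani [3]. The latter also prove that geometric conditions of this kind are necessary when both systems are linear and deterministic. Related constructions cover slope-restricted nonlinearities [4] and stochastic bisimulation of linear systems [5]. Minimizing the dimension in the equations is the classical minimal cover problem [6], [7]. These results do not constrain general nonlinear abstractions. For static maps, the Borsuk–Ulam theorem obstructs continuous dimension reduction [8], and the obstruction can be evaded outside a set of small measure, as in [9]. Shannon [10] described the exchange of dimension for signal amplitude in the presence of noise. In our setting, his volume count suggests the exponent $n_*/d$.

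In this paper, we find the exact exponents, which are larger. We consider stabilizable linear Gaussian subsystems with unconstrained inputs, and continuous abstractions on $\mathbb R^d$ whose additive noise has a density. For $d<n_*$, the least possible state amplitude under internal inputs of size $R\to\infty$ has the following order, where $V$ is the pseudo-simulation function.

| Dimension $d<n_*$ | $V$ measurable | $V$ continuous |
|---|---|---|
| $d\le r$ | no abstraction | no abstraction |
| $d=r+1$ | $R^{(n_*-1)/r}$ | $R^{n_*-r}$ |
| $d\ge r+2$ | $R^{(n_*-1)/(d-1)}$ | $R^{(n_*-1)/(d-1)}$ |

In particular, no such abstraction with linearly growing dynamics has dimension below $n_*$. We show that no continuous noise-free abstraction does either. Our first amplitude bound counts on a sphere instead of a ball, in the spirit of the slicing arguments for thick embeddings [11]. The second uses Alexander duality. The matching constructions use the abstract noise as a dither [12], and they preserve the small-gain condition of [1].

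## II. Stochastic Control Systems and Their Abstractions

### A. Preliminaries

We use three facts from topology. The first two can be found in [13] and the third in [14, Section VI.8].

- **(T1)** If $d<k$, a continuous map from a sphere about the origin of $\mathbb R^k$ into $\mathbb R^d$ identifies two antipodal points.
- **(T2)** A continuous odd map from a closed ball about the origin of $\mathbb R^k$ into $\mathbb R^k$, with no zero on the boundary, has odd degree at $0$.
- **(T3)** Let $k\ge1$ and let $X$ be a nonempty compact proper subset of the sphere $\mathbb S^{k+1}$. Then $\check H^k(X)\cong\tilde H_0(\mathbb S^{k+1}\setminus X)$, compatibly with inclusions of such sets. Here $\check H$ is Čech cohomology, $\tilde H$ is reduced homology, and coefficients are in $\mathbb Z_2$.

### B. Notation

Norms are Euclidean, and $\langle w\rangle:=(1+\|w\|^2)^{1/2}$. We write $a\lesssim b$ or $a=O(b)$ for an inequality up to a constant factor that depends only on the objects held fixed. Smooth means $C^\infty$. A continuous map is proper if preimages of compact sets are compact. A superscript $+$ denotes the next time step.

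### C. Systems and Pseudo-Simulation Functions

The concrete subsystem is

$$\Sigma:\quad x^+=Ax+B\nu+D\omega+F\varsigma,\qquad y=Cx,$$

where $x\in\mathbb R^n$ and $(A,B)$ is stabilizable. The external input $\nu$ and the internal input $\omega\in\mathbb R^p$ are unconstrained. The noise $\varsigma$ is i.i.d. standard normal. We compare $\Sigma$ with systems

$$\widehat\Sigma:\quad \hat x^+=\hat f(\hat x,\hat\omega,\hat\nu)+\hat\varsigma,\qquad \hat y=\hat h(\hat x),$$

where $\hat x\in\mathbb R^d$, $d\ge1$, the inputs are unconstrained, and $\hat f,\hat h$ are continuous. The sequence $\hat\varsigma$ is i.i.d. and independent of $\varsigma$. We call $\widehat\Sigma$ *noise-free* if $\hat\varsigma=0$, and *noisy* if $\hat\varsigma$ has a density on $\mathbb R^d$.

The next definition is [1, Definition 3.1], with measurability made explicit.

**Definition 2.1.** A Borel function $V:\mathbb R^n\times\mathbb R^d\to\mathbb R_{\ge0}$ is a *stochastic pseudo-simulation function* (SPSF) if there is a Borel *interface* $\nu=\nu(x,\hat x,\hat\omega,\hat\nu)$ such that, for all $x,\hat x,\omega,\hat\omega,\hat\nu$,

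$$\alpha(\|Cx-\hat h(\hat x)\|)\le V(x,\hat x),$$

$$\mathbb E\,V(x^+,\hat x^+)\le V(x,\hat x)-\kappa(V(x,\hat x))+\rho_{\rm int}(\|\omega-\hat\omega\|)+\rho_{\rm ext}(\|\hat\nu\|)+\psi .$$

Here $\alpha\in\mathcal K_\infty$, $\kappa\in\mathcal K$, $\rho_{\rm int},\rho_{\rm ext}\in\mathcal K_\infty\cup\{0\}$ and $\psi\ge0$. We call $\widehat\Sigma$ an *abstraction* of $\Sigma$ if an SPSF exists.

An SPSF is *standard with constants* $(\lambda,\rho_1,\rho_2,\psi)$ if $\alpha(s)=s^2$, $\kappa(s)=(1-\lambda)s$ with $0<\lambda<1$, $\rho_{\rm int}(s)=\rho_1s^2$ and $\rho_{\rm ext}(s)=\rho_2s^2$. Our lower bounds allow arbitrary comparison functions and any finite $\psi$. Our constructions produce standard SPSFs.

**Definition 2.2.** The *amplitude* $\mathcal A(R)$ of a noisy abstraction is the least $\rho$ such that

$$\mathbb P\{\|\hat x(n)\|\le\rho\}\ge\tfrac12$$

whenever $\hat x(0)=0$, $\hat\nu\equiv0$, and $\hat\omega$ is a deterministic sequence with $\|\hat\omega(k)\|\le R$.

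The amplitude is finite because $\hat f$ is continuous. The noise fixes the resolution of the abstract state, so $\mathcal A(R)$ measures its dynamic range.

## III. Linear Abstractions

We first remove the states that feedback can hide from the output. Let $\mathcal V^*$ be the largest subspace of $\ker C$ with $A\mathcal V^*\subseteq\mathcal V^*+\operatorname{im}B$, and fix $K_0$ with $(A+BK_0)\mathcal V^*\subseteq\mathcal V^*$ [15]. Let $\Pi$ be a surjective linear map with kernel $\mathcal V^*$. With $u:=\nu-K_0x$, the vector $\bar x:=\Pi x$ satisfies

$$\bar x^+=\bar A\bar x+\bar Bu+\bar D\omega+\bar F\varsigma,\qquad y=\bar C\bar x, \tag{1}$$

where $\bar A\Pi=\Pi(A+BK_0)$, $\bar C\Pi=C$ and $[\bar B,\bar D,\bar F]=\Pi[B,D,F]$.

Suppose $\omega$ and $\varsigma$ vanish. The invariant subspace algorithm [15] stops within $n$ steps, so $y(0)=\dots=y(n-1)=0$ implies $x(0)\in\mathcal V^*$. By linearity, there is then a linear map $\Lambda$ with

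$$\Lambda(y(0),\dots,y(n-1))=\Pi x(0)\quad\text{for every external input sequence.} \tag{2}$$

Put $\mathcal R_j:=\sum_{i<j}\bar A^i\operatorname{im}[\bar B,\bar D]$, with $\mathcal R_0=\{0\}$, and define

$$r_j:=\dim\mathcal R_{j+1}-\dim(\mathcal R_j+\bar A^j\operatorname{im}\bar B),\qquad r:=r_0,\qquad n_*:=\sum_{j=0}^{n-1}r_j .$$

We assume $n_*\ge1$. By the definition of $r_j$, there are matrices $E_j$ with $r_j$ columns and $L_j$ with $r_j$ rows such that

$$L_j(\mathcal R_j+\bar A^j\operatorname{im}\bar B)=\{0\},\qquad L_j\bar A^j\bar DE_j=I_{r_j}. \tag{3}$$

Set $L:=[L_0;\dots;L_{n-1}]$. The next statement combines the classical construction of a cover [6], [7] with [1, Theorem 5.1]. We include a proof for completeness.

**Proposition 3.1.** We have $r\ge1$. There is a noise-free linear abstraction

$$\xi^+=\hat A\xi+\hat D\hat\omega+\hat B\hat\nu,\qquad\hat y=\hat C\xi \tag{4}$$

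of dimension $n_*$, with $\operatorname{rank}[\hat D,\hat B]\le r$ and a standard SPSF of the form $V_0(x,\xi)=\|J_1x-J_2\xi\|^2$. It remains an abstraction when independent standard normal noise is added to it.

*Proof.* For $i=1,\dots,p$, let $k_i$ be the least $k\ge0$ with

$$\bar A^k\bar De_i\in\mathcal R_k+\bar A^k\operatorname{im}\bar B+\operatorname{span}\{\bar A^k\bar De_l:l<i\}.$$

The Cayley–Hamilton theorem gives $k_i\le n$. Multiplication by $\bar A$ shows that the membership persists for $k>k_i$. Hence $r_j=\#\{i:k_i>j\}$, so $\sum_ik_i=n_*$ and $r\ge1$.

The membership at $k=k_i$ yields a noise-free trajectory of (1) with $\bar x(0)=\bar x(k_i+1)=0$ and $\omega(0)\in e_i+\operatorname{span}\{e_l:l<i\}$. Let the columns of $P$ be the states $\bar x(1),\dots,\bar x(k_i)$ of all these trajectories. Their first inputs form a basis of $\mathbb R^p$, so $\operatorname{im}\bar D\subseteq\operatorname{im}[P,\bar B]$. Equation (1) then gives $\operatorname{im}\bar AP\subseteq\operatorname{im}[P,\bar B]$. We can therefore solve

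$$\bar AP=P\hat A-\bar BQ,\qquad\bar D=P\hat D-\bar BS,\qquad\hat C=\bar CP .$$

We may take $\hat D$ to vanish on $\{\omega:\bar D\omega\in\operatorname{im}\bar B\}$, which has codimension $r$. Put $\hat B:=\hat D$.

Stabilizability passes to (1). So there are $M\succ0$, $K$, $\pi>0$ and $\lambda\in(0,1)$ with $\bar C^T\bar C\preceq M$ and $(1+\pi)(\bar A+\bar BK)^TM(\bar A+\bar BK)\preceq\lambda M$. Under these inequalities and the three equations, [1, Theorem 5.1] states that $(\bar x-P\xi)^TM(\bar x-P\xi)$ is a standard SPSF, for any $\hat B$ and with or without independent Gaussian abstract noise. Substituting $\bar x=\Pi x$ and $\nu=K_0x+u$ completes the proof. ∎

## IV. Lower Bounds

Throughout this section, $\widehat\Sigma$ is an abstraction of dimension $d<n_*$ with SPSF $V$. We set $\hat\nu=0$ and $\hat\omega=\omega$, write $\hat f(\hat x,\omega)$ for $\hat f(\hat x,\omega,0)$, and drive $\Sigma$ by the interface. Then

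$$\mathbb E\,V(x(k),\hat x(k))\le V(x(0),\hat x(0))+k\psi. \tag{5}$$

Let $\mu(x,\hat x,\omega):=\bar A\Pi x+\bar Bu+\bar D\omega$ be the conditional mean of $\Pi x^+$. By (3), for $w\in\mathbb R^r$,

$$L_0\mu(x,\hat x,E_0w)=L_0\bar A\Pi x+w,\qquad L_j\mu(x,\hat x,E_0w)=L_j\bar A\Pi x\quad(j\ge1). \tag{6}$$

### A. What the Abstract State Must Determine

**Lemma 4.1.** For every $v\ge0$ there is a constant $c_0(v)$ with the following property. Start from a pair with $V(x,\hat x)\le v$, and apply the internal inputs $\omega,0,0,\dots$. Then $Z:=\Lambda(\hat y(1),\dots,\hat y(n))$ satisfies

$$\mathbb P\{\|Z-\mu(x,\hat x,\omega)\|\le c_0(v)\}\ge0.9. \tag{7}$$

If $\widehat\Sigma$ is noisy, there are also $\epsilon>0$ and constants $c(v)>0$ such that, whenever $V(x,\hat x)\le v$ and $V(x',\hat x')\le v$,

$$\|\hat f(\hat x,\omega)-\hat f(\hat x',\omega')\|\le\epsilon\ \Longrightarrow\ \|L\mu(x,\hat x,\omega)-L\mu(x',\hat x',\omega')\|\le c(v). \tag{8}$$

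*Proof.* By (2) and superposition, $\Lambda(y(1),\dots,y(n))-\mu$ is a fixed linear function of the concrete noise, whatever the interface does. By (5) and Markov's inequality,

$$\mathbb P\Big\{\max_{1\le k\le n}\|y(k)-\hat y(k)\|\ge t\Big\}\le\frac{n(v+n\psi)}{\alpha(t)} .$$

These two facts give (7).

Translation is continuous in $L^1$. We can therefore choose $\epsilon$ such that shifting $\hat\varsigma$ by at most $\epsilon$ changes the probability of every event by at most $1/2$. The law of $Z$ is the image of the law of $\hat f(\hat x,\omega)+\hat\varsigma$ under a fixed Markov kernel. Under the premise of (8), this law gives probabilities at least $0.9$ and $0.4$ to the balls of radius $c_0(v)$ about the two means. The balls must intersect, which proves (8). ∎

We now excite all $n_*$ directions. For $w=(w_0,\dots,w_{n-1})\in\mathbb R^{n_*}$ with $w_j\in\mathbb R^{r_j}$, use

$$x(0)=0,\qquad\hat x(0)=0,\qquad\omega(n-1-j)=E_jw_j. \tag{9}$$

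Let $L^{(k)}$ denote $L$ without its first $k$ rows.

**Lemma 4.2.** Let $\widehat\Sigma$ be noisy. There are constants $v_0$ and $c_1\ge1$ with the following property. For $R\ge1$, put $\rho:=\mathcal A(R)+c_1$ and

$$\mathcal G:=\{(x,\hat x,w_0):V(x,\hat x)\le v_0,\ \|\hat f(\hat x,E_0w_0)\|\le\rho\}.$$

If $0\le k\le r$ and $k<n_*$, the set of values of $L^{(k)}\mu(x,\hat x,E_0w_0)$ on $\mathcal G$ has outer Lebesgue measure $\gtrsim R^{n_*-k}$.

*Proof.* Choose $w$ independently of the noises and uniformly in a cube of side $c_2R$ about the origin. Here $c_2>0$ is so small that the inputs (9) have norm at most $R$. At time $n-1$,

$$\mu=\sum_{i=0}^{n-1}\bar A^i\big(\bar DE_iw_i+\bar Bu(n-1-i)\big)+\text{a linear function of }\varsigma .$$

The input $u(n-1-i)$ depends only on the noises and on $w_i,\dots,w_{n-1}$. So (3) gives

$$L_j\mu=w_j+g_j(w_{j+1},\dots,w_{n-1},\text{noises}) \tag{10}$$

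with Borel functions $g_j$. For fixed noises, $L^{(k)}\mu$ is thus a triangular shear of the last $n_*-k$ coordinates of $w$. Such a shear preserves Lebesgue measure by Fubini's theorem. Hence $L^{(k)}\mu$ has density at most $(c_2R)^{-(n_*-k)}$.

Choose $v_0$, using (5), so that $V\le v_0$ at time $n-1$ with probability at least $0.9$. Choose $c_1$ so that $\mathbb P\{\|\hat\varsigma\|\le c_1\}\ge0.9$. By Definition 2.2, the triple $(x(n-1),\hat x(n-1),w_0)$ lies in $\mathcal G$ with probability at least $0.3$. The density bound now gives the claim. ∎

### B. Excluded Dimensions

For each abstract state $\hat x$, define the *sheet*

$$\Psi_{\hat x}:\mathbb R^r\to\mathbb R^d,\qquad\Psi_{\hat x}(w):=\hat f(\hat x,E_0w).$$

For a noisy abstraction, (6) and (8) with $x=x'=0$ give

$$\|\Psi_{\hat x}(w)-\Psi_{\hat x'}(w')\|\le\epsilon\ \Longrightarrow\ \|w-w'\|\le c(v), \tag{11}$$

provided $V(0,\hat x)\le v$ and $V(0,\hat x')\le v$. A bounded set is covered by finitely many sets of diameter $\epsilon$, so every sheet is proper.

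**Theorem 4.3.** An abstraction of dimension $d<n_*$ cannot be noise-free. If it is noisy, then $d\ge r+1$.

*Proof.* Suppose first that $\widehat\Sigma$ is noise-free. Let $\phi(\hat x)$ be the value of $\Lambda$ on the first $n$ outputs from $\hat x$ under zero inputs. This map is continuous, and $Z=\phi(\hat f(\hat x,\omega))$ in (7) is deterministic.

Apply (9), and put $\xi_0:=0$ and $\xi_k:=\phi(\hat x(k))$ for $k\ge1$. Each $\xi_k$ is a continuous function of $\omega(0),\dots,\omega(k-1)$. By (5), for every $w$ there is a noise realization along which $V$ and $\|\varsigma\|$ stay, up to time $n$, below a constant independent of $w$. Along this realization, (7) gives $\xi_k=\Pi x(k)+O(1)$. Therefore $\xi_{k+1}-\bar A\xi_k-\bar D\omega(k)$ lies within $O(1)$ of $\operatorname{im}\bar B$. Applying the pseudoinverse of $\bar B$ to this vector defines $\tilde u_k$, a continuous function of $\omega(0),\dots,\omega(k)$, with

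$$\xi_{k+1}=\bar A\xi_k+\bar B\tilde u_k+\bar D\omega(k)+O(1).$$

As in (10), we obtain $L_j\xi_n=w_j+\tilde g_j(w_{j+1},\dots,w_{n-1})+O(1)$, now with continuous $\tilde g_j$.

For $a\in\mathbb R^{n_*}$, solve $w_j+\tilde g_j=a_j$ in decreasing order of $j$. The resulting state $\hat x(n)\in\mathbb R^d$ is continuous in $a$, and $L\phi(\hat x(n))=a+O(1)$. On a large sphere, it therefore takes different values at every pair of antipodal points. This contradicts (T1).

Now let $\widehat\Sigma$ be noisy. By (11), the fibers of a sheet $\Psi$ have uniformly bounded diameter. So (T1) excludes $d<r$.

Suppose $d=r$. We use Borsuk's argument [16] to show that $\Psi$ is onto. Fix $w$. For $z$ on a large sphere and $t\in[0,1]$, the vector $\Psi(w+z)-\Psi(w-tz)$ is nonzero. At $t=1$ it is odd in $z$. By (T2) and homotopy invariance of the degree, the image of $\Psi$ contains a neighborhood of $\Psi(w)$. The image is thus open, and it is closed by properness, so it equals $\mathbb R^r$.

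Consequently, any two sheets meet. By (6) and (8), the values of $L^{(r)}\mu$ on $\mathcal G$ then form a set of diameter at most $c(v_0)$. For large $R$, this contradicts Lemma 4.2. ∎

### C. Bounds on the Amplitude

Covering the ball of radius $\rho$ by sets of diameter $\epsilon$ and using both lemmas gives $R^{n_*}\lesssim\rho^d$. This is the volume count. It can be improved because every sheet that enters the ball must also leave it.

**Theorem 4.4.** Every noisy abstraction with $r+1\le d<n_*$ satisfies $\mathcal A(R)\gtrsim R^{(n_*-1)/(d-1)}$ for all large $R$.

*Proof.* Take $(x,\hat x,w_0)\in\mathcal G$. The sheet $\Psi_{\hat x}$ is continuous and proper, so we can increase the first coordinate of $w_0$ until $\|\Psi_{\hat x}(w_0)\|=\rho$. By (6), this does not change $L^{(1)}\mu$.

Since $\rho\ge1$, the sphere of radius $\rho$ is covered by $O(\rho^{d-1})$ sets of diameter $\epsilon$. By (8), the values of $L^{(1)}\mu$ on $\mathcal G$ are then covered by $O(\rho^{d-1})$ balls of radius $c(v_0)$. Lemma 4.2 with $k=1$ gives $R^{n_*-1}\lesssim\rho^{d-1}$. ∎

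When $d=r+1$, the sheets have codimension one. A locally bounded SPSF then forces disjoint sheets to be stacked in a linear order.

**Theorem 4.5.** Suppose a noisy abstraction of dimension $d=r+1<n_*$ has a locally bounded SPSF. Then $\mathcal A(R)\gtrsim R^{n_*-r}$ for all large $R$.

*Proof.* **Step 1: many separated sheets.** By Lemma 4.2 with $k=r$, we can choose $N\gtrsim R^{n_*-r}$ triples in $\mathcal G$ whose values of $L^{(r)}\mu$ are pairwise more than $c(v_0)$ apart. Let $\hat x_1,\dots,\hat x_N$ be their abstract states, and put $\mathcal S_i:=\Psi_{\hat x_i}(\mathbb R^r)$. These sets are closed and connected, and each meets the ball of radius $\rho$. By (6) and (8), points of different $\mathcal S_i$ are more than $\epsilon$ apart.

**Step 2: two points that every sheet separates.** Let $\mathcal B$ be a closed ball containing all the $\hat x_i$. The function $V(0,\cdot)$ is bounded on $\mathcal B$, so (11) holds with a single constant $c$ for all $\hat x,\hat x'\in\mathcal B$. Hence $(\hat x,w)\mapsto\Psi_{\hat x}(w)$ is proper on $\mathcal B\times\mathbb R^r$, and its image $X$ is closed.

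Take a locally finite partition of unity $\{\varphi_l\}$ on $X$ whose supports have diameter at most $\epsilon$. In the $l$th support, pick a point $\Psi_{\hat x}(w^l)$ with $\hat x\in\mathcal B$, and set $\varpi:=\sum_l\varphi_lw^l$. Then

$$\|\varpi(\Psi_{\hat x}(w))-w\|\le c\qquad(\hat x\in\mathcal B,\ w\in\mathbb R^r).$$

So $\varpi:X\to\mathbb R^r$ is proper, and the straight-line homotopy from $\varpi\circ\Psi_{\hat x}$ to the identity is proper.

Pass to one-point compactifications, with $X^\infty:=X\cup\{\infty\}\subseteq\mathbb S^{r+1}$. The induced map

$$\Psi_{\hat x}^*:\check H^r(X^\infty)\to\check H^r(\mathbb S^r)=\mathbb Z_2$$

has the right inverse $\varpi^*$, so it is nonzero. In particular, $X^\infty\ne\mathbb S^{r+1}$. The map does not depend on $\hat x\in\mathcal B$, because segments in $\mathcal B$ give proper homotopies between sheets.

By (T3), $\check H^r(X^\infty)$ is generated by the classes dual to differences $[a]-[b]$ of points outside $X^\infty$. Choose $a,b$ whose class is not annihilated by $\Psi^*_{\hat x}$. The map $\Psi_{\hat x_i}^*$ factors through restriction to $\mathcal S_i\cup\{\infty\}$. By (T3) again, $[a]-[b]$ is nonzero in $\tilde H_0(\mathbb R^{r+1}\setminus\mathcal S_i)$. Thus every $\mathcal S_i$ separates $a$ from $b$.

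**Step 3: the order of the sheets.** Number the $\mathcal S_i$ in the order in which the segment from $a$ to $b$ first meets them, and let $i<j$. Then $\mathcal S_i$ lies in the component of $a$ in the complement of $\mathcal S_j$. The last point of the segment in $\mathcal S_i\cup\mathcal S_j$ cannot belong to $\mathcal S_i$, since $b$ would then lie in that same component. So it belongs to $\mathcal S_j$, and $\mathcal S_j$ lies in the component of $b$ in the complement of $\mathcal S_i$.

It follows that each $\mathcal S_j$ with $1<j<N$ separates $\mathcal S_1$ from $\mathcal S_N$. Join $\mathcal S_1$ to $\mathcal S_N$ by a segment inside the ball of radius $\rho$. This segment meets all $N$ sets, so $(N-1)\epsilon\le2\rho$. ∎

## V. Abstractions That Attain the Bounds

We compress a linear abstraction (4) of dimension $m$ into dimension $d<m$. The coordinates on which the inputs act remain continuous, and other coordinates are rounded to a lattice.

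### A. Codes

**Definition 5.1.** A *code of type $(m,s,d)$ and order* $q\ge1$ consists of a set $\mathcal T$ of labels in a Euclidean space, a map $\gamma:\mathcal T\to\mathbb R^{m-s}$, and a map $\iota:\mathcal T\times\mathbb R^s\to\mathbb R^d$ that is smooth in its second argument. With $\Phi(\tau,w):=(\gamma(\tau),w)$, we require:

- **(C1)** $\|\Phi(\tau,w)-\Phi(\tau',w')\|\lesssim\|\iota(\tau,w)-\iota(\tau',w')\|$.
- **(C2)** Each $z\in\mathbb Z^{m-s}$ has a label $\tau_z$ with $\gamma(\tau_z)=z$. Moreover, $\|\iota(\tau,w)\|\lesssim(1+\varrho+\|w\|)^q$ for $\tau\in\{\tau_z:\|z\|\le\varrho\}$.
- **(C3)** $\|\Phi(\tau,w)\|^q\lesssim1+\|\iota(\tau,w)\|$.

The code is *convex* if $\mathcal T$ is convex, $\gamma$ is continuous, $\iota$ is jointly smooth, and the bound in (C2) holds on the convex hull of $\{\tau_z:\|z\|\le\varrho\}$.

**Lemma 5.2.**

(a) For $k\ge1$, there is a 1-Lipschitz curve $\beta:[0,\infty)\to\mathbb R^k$ with $\|\beta(\tau)\|^k\lesssim1+\tau$ and the following property. For each $\varrho\ge1$, it visits every $z\in\mathbb Z^k$ with $\|z\|\le\varrho$ at some time $\tau$ with $\varrho^k\le\tau\lesssim\varrho^k$.

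(b) For $d\ge3$, there is a smooth map $\Gamma:(0,\infty)\times\mathbb R^{d-2}\to\mathbb R^{d-1}$ such that, for $\tau,\tau'\ge1$ and $\|u\|,\|u'\|\le1$,

$$\|\Gamma(\tau,u)\|\lesssim\tau^{1/(d-1)},\qquad\min\{1,|\tau-\tau'|+\|u-u'\|\}\lesssim\|\Gamma(\tau,u)-\Gamma(\tau',u')\|.$$

*Proof.* (a) For $j=0,1,\dots$, make a closed unit-speed tour from the origin through the lattice points of $[-2^j,2^j]^k$, by walking around a spanning tree. The $j$th tour has length at least $2^{jk}$ and at most $O(2^{jk})$. Concatenate the tours. For a given $\varrho$, use the first tour with $2^{j-1}\ge\varrho$.

(b) We use the discrete Peano path in $\mathbb Z^{d-1}$ (cf. [17]). It is self-avoiding, has unit steps, and its first $3^{(d-1)j}$ vertices fill $\{0,\dots,3^j-1\}^{d-1}$. It is built recursively by visiting the $3^{d-1}$ subcubes in back-and-forth order and crossing each, between opposite corners, by a reflected copy of the previous stage.

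Round all corners by congruent small smooth arcs, and parametrize by arc length. The resulting curve $\mathsf c$ has bounded curvature. For $\tau,\tau'\ge1$ it satisfies $\|\mathsf c(\tau)\|\lesssim\tau^{1/(d-1)}$ and $\min\{1,|\tau-\tau'|\}\lesssim\|\mathsf c(\tau)-\mathsf c(\tau')\|$. Let $\mathsf N(\tau)$ be a parallel orthonormal normal frame, whose derivative is bounded by the curvature. Put $\Gamma(\tau,u):=\mathsf c(\tau)+\epsilon_1\mathsf N(\tau)u$.

For $|\tau-\tau'|\le\epsilon_0$,

$$\Gamma(\tau,u)-\Gamma(\tau',u')=\dot{\mathsf c}(\tau)(\tau-\tau')+\epsilon_1\mathsf N(\tau)(u-u')+O\big((\epsilon_0+\epsilon_1)|\tau-\tau'|\big),$$

and the first two terms are orthogonal. For $|\tau-\tau'|>\epsilon_0$, the difference has norm at least $c\epsilon_0-2\epsilon_1$ for a fixed $c>0$. Choosing $\epsilon_0$ small, and then $\epsilon_1$ small, proves the claim. ∎

**Lemma 5.3.** Let $2\le d<m$. The following codes exist:

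1. a convex code of type $(m,d-1,d)$ and order $m-d+1$;
2. a code of type $(m,d-1,d)$ and order $(m-1)/(d-1)$;
3. if $d\ge3$, a convex code of type $(m,d-2,d)$ and order $(m-1)/(d-1)$.

*Proof.* Let $k:=m-d+1\ge2$, and let $\beta$ be the curve of Lemma 5.2(a) in $\mathbb R^k$.

**Code 1.** Take $\mathcal T=[0,\infty)$, $\gamma=\beta$ and $\iota(\tau,w)=(\tau,\langle w\rangle^{k-1}w)$. The second component is the gradient of $\langle w\rangle^{k+1}/(k+1)$, whose Hessian is at least the identity. It therefore does not decrease distances, which gives (C1). Lemma 5.2(a) gives (C2), also on convex hulls, and (C3).

**An estimate for the other two codes.** Let $q:=(m-1)/(d-1)$, so that $q-1=(m-d)/(d-1)$. Both codes have the form

$$\iota=(t^q,\,tG),\qquad t\ge\langle w\rangle,\qquad\|G\|\lesssim t^{q-1},\qquad\|\Phi\|\lesssim t .$$

This implies (C3) and $\|\iota\|\lesssim t^q$. Consider two arguments with $t\ge t'$, whose images are at distance $\Delta$. Since $t^q-t'^q\ge t^{q-1}(t-t')$,

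$$t^{q-1}(t-t')\le\Delta,\qquad t\|G-G'\|\le\Delta+(t-t')\|G'\|\lesssim\Delta. \tag{12}$$

Writing $u:=w/t$ and $u':=w'/t'$, we also have

$$\|w-w'\|\le t\|u-u'\|+\Delta. \tag{13}$$

**Code 2.** The labels are $z=(z_1,\tilde z)\in\mathbb Z\times\mathbb Z^{m-d}$, and $\gamma(z)=z$. Count $0$ as positive. Assign distinct points $a\in\mathbb Z^{d-1}$ to the pairs $(\operatorname{sign}z_1,\tilde z)$, by listing the points in order of $\|a\|$ and the pairs in order of $\|\tilde z\|$. Then $\|a\|\lesssim(1+\|\tilde z\|)^{q-1}$. Put

$$t:=|z_1|+\|\tilde z\|+\langle w\rangle,\qquad G:=4a+u .$$

Condition (C2) is immediate. If $a\ne a'$, then $\|G-G'\|\ge2$, so (12) gives $\|\Phi-\Phi'\|\lesssim t\lesssim\Delta$. If $a=a'$, then $\tilde z=\tilde z'$, and $z_1,z_1'$ have the same sign. Now (12) and (13) give $\|w-w'\|\lesssim\Delta$, and $|z_1-z_1'|\le t-t'+\|w-w'\|\lesssim\Delta$. This proves (C1).

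**Code 3.** The labels are $(\tau,\zeta)\in[1,\infty)\times[0,\infty)$. With $\ell:=\tau^{1/(m-d)}$, put

$$\gamma:=(\zeta-\ell,\ \beta(\ell^k)),\qquad t:=\ell+\zeta+\langle w\rangle,\qquad G:=\Gamma(\tau,u).$$

The required bounds on $G$ and $\Phi$ follow from Lemma 5.2.

Given $z=(z_1,\tilde z)\in\mathbb Z\times\mathbb Z^k$, choose $\ell$ with $\beta(\ell^k)=\tilde z$ and $1+\|z\|\le\ell\lesssim1+\|z\|$. Then set $\zeta:=z_1+\ell\ge0$. This gives (C2). The bound extends to convex hulls because $\ell$ is increasing in $\tau$.

It remains to check (C1). If $|\tau-\tau'|+\|u-u'\|\ge1$, then Lemma 5.2(b) and (12) give $\|\Phi-\Phi'\|\lesssim t\lesssim\Delta$. Otherwise they give

$$t\,(|\tau-\tau'|+\|u-u'\|)\lesssim\Delta .$$

Between $\tau$ and $\tau'$, the derivative of $\ell$ is at most $1$, and that of $\ell^k$ is at most $2\ell\le2t$. So $\ell$ and $\beta(\ell^k)$ change by $O(\Delta)$. The same holds for $w$ by (13), and then for $\zeta=t-\ell-\langle w\rangle$. ∎

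### B. From Codes to Abstractions

Rounding is discontinuous, so we smooth it on thin layers. The noise makes a visit to these layers unlikely, and an extra term in the SPSF pays for the errors made there.

**Theorem 5.4.** Let (4) be an abstraction of dimension $m$ with $\operatorname{rank}[\hat D,\hat B]\le s$. Let $V_0(x,\xi)=\|J_1x-J_2\xi\|^2$ be a standard SPSF for it, with constants $(\lambda,\rho_1,\rho_2,\psi)$. Fix a code of type $(m,s,d)$ and order $q$, and fix $\theta\in(1,1/\lambda)$.

For every $\eta\in(0,1]$, there is an abstraction of dimension $d$ with smooth $\hat f,\hat h$ and standard normal noise, whose amplitude is at most $c_\eta R^q$ for $R\ge1$. It has a standard SPSF $V$ with constants

$$(\theta\lambda,\ \theta\rho_1,\ \theta\rho_2,\ \theta\psi+c\eta^2),$$

where $c$ does not depend on $\eta$. For every $\xi_0$, there is an initial state $\hat a$ with $V(\cdot,\hat a)\le\theta V_0(\cdot,\xi_0)+c\eta^2$. If the code is convex, $V$ is continuous.

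*Proof.* Implied constants in this proof do not depend on $\eta$. Write $\hat u:=(\hat\omega,\hat\nu)$. After a change of basis, (4) reads $\xi^+=\hat A\xi+(0,H\hat u)$ with $H\hat u\in\mathbb R^s$.

**Step 1: the decoder.** By (C1), the map $\iota(\tau,w)\mapsto\Phi(\tau,w)$ is well defined and Lipschitz. Extend each coordinate to a Lipschitz function on $\mathbb R^d$, and truncate it at $\pm c(1+\|\hat x\|)^{1/q}$. For large $c$, (C3) shows that the truncation changes nothing on the image of $\iota$. Mollification now gives a smooth, globally Lipschitz map $\phi:\mathbb R^d\to\mathbb R^m$ with

$$\phi(\iota(\tau,w))=(\gamma(\tau),w)+O(1),\qquad\|\phi(\hat x)\|^q\lesssim1+\|\hat x\|. \tag{14}$$

Put $\xi(\hat x):=\eta\phi(\hat x)$ and $\hat h(\hat x):=\hat C\xi(\hat x)$.

**Step 2: the dynamics.** For $j\in\mathbb Z^d$, choose $(z_j,w_j)\in\mathbb Z^{m-s}\times\mathbb R^s$ within distance $\sqrt m$ of $\hat A\phi(j)$. Let $g$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\sigma\ge1$, define

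$$\chi_j:=\prod_{i=1}^d\big[g(\sigma(\hat x_i-j_i))-g(\sigma(\hat x_i-j_i-1))\big].$$

These weights are nonnegative, sum to one, and vanish unless $\|j-\hat x\|\le2\sqrt d$. For $\hat x$ in the cell $j+(0,1]^d$, put $\delta(\hat x):=\min_i(\hat x_i-j_i)>0$. On this cell, $\chi_j=1$ whenever $\sigma\delta(\hat x)\ge1$. Define

$$\hat f:=\begin{cases}\iota\big(\sum_j\chi_j\tau_{z_j},\ \sum_j\chi_jw_j+H\hat u/\eta\big)&\text{for a convex code},\\[2pt] \sum_j\chi_j\,\iota(\tau_{z_j},\ w_j+H\hat u/\eta)&\text{otherwise.}\end{cases}$$

Whatever the value of $\sigma$, (C2) and (14) give

$$\|\hat f\|\lesssim1+\|\hat x\|+\|\hat u/\eta\|^q. \tag{15}$$

Iterating (15) $n$ times proves the amplitude bound.

**Step 3: the choice of $\sigma$.** Consider the one-step error

$$e:=\xi(\hat f+\hat\varsigma)-\hat A\xi(\hat x)-(0,H\hat u).$$

If $\sigma\delta(\hat x)\ge1$, then $\hat f=\iota(\tau_{z_j},w_j+H\hat u/\eta)$. In this case (14) and the Lipschitz property give $\|e\|\lesssim\eta(1+\|\hat\varsigma\|)$, so $\mathbb E\|e\|^2\lesssim\eta^2$.

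In all cases, (15) shows that $\sup_{\sigma\ge1}\mathbb E\|e\|^2$ is locally bounded in $(\hat x,\hat u)$. It therefore has a smooth majorant $\Theta(\hat x,\hat u)\ge1$. For a convex code, the term $H\hat u$ cancels in $e$ by (14), and we take $\Theta$ to depend on $\hat x$ alone.

Set $\sigma:=\Theta^2/\eta^4$, which makes $\hat f$ smooth. If $\sigma\delta(\hat x)<1$, then $\Theta<\eta^2\delta(\hat x)^{-1/2}$. Hence

$$\mathbb E\|e\|^2\le O(\eta^2)+W(\hat x)\quad\text{for all }\hat x,\hat u, \tag{16}$$

where $W:=\eta^2\delta^{-1/2}$ is finite and Borel.

For a convex code, we use instead $W:=\min\{\Theta,\eta^2\delta_0^{-1/2}\}$, where $\delta_0(\hat x):=\min_i\operatorname{dist}(\hat x_i,\mathbb Z)\le\delta(\hat x)$ and $W=\Theta$ on $\{\delta_0=0\}$. This function is continuous and also satisfies (16).

The fractional part of a normal variable of variance one has a density that is bounded uniformly in the mean. Since $t^{-1/2}$ is integrable at zero, both choices of $W$ satisfy

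$$\sup_{b\in\mathbb R^d}\mathbb E\,W(b+\hat\varsigma)\lesssim\eta^2. \tag{17}$$

**Step 4: the SPSF.** Put $c_3:=\theta\|J_2\|^2/(\theta-1)$ and

$$V(x,\hat x):=V_0(x,\xi(\hat x))+\frac{c_3}{\theta\lambda}W(\hat x).$$

Then $V\ge\|Cx-\hat h(\hat x)\|^2$. Use the interface of (4) at the pair $(x,\xi(\hat x))$. By Young's inequality,

$$V_0(x^+,\xi(\hat x^+))\le\theta\,V_0\big(x^+,\hat A\xi(\hat x)+(0,H\hat u)\big)+c_3\|e\|^2 .$$

Taking expectations and using (16) and (17), we obtain

$$\mathbb E\,V(x^+,\hat x^+)\le\theta\lambda V_0(x,\xi(\hat x))+c_3W(\hat x)+\theta\big(\rho_1\|\omega-\hat\omega\|^2+\rho_2\|\hat\nu\|^2+\psi\big)+O(\eta^2).$$

The first two terms sum to $\theta\lambda V(x,\hat x)$, as required.

Finally, write $\xi_0/\eta=(z,w)+O(1)$ with $z\in\mathbb Z^{m-s}$, and let $\hat a$ be the center of the cell containing $\iota(\tau_z,w)$. Then $\|\xi(\hat a)-\xi_0\|\lesssim\eta$ and $W(\hat a)\le2\eta^2$. Young's inequality gives the bound on $V(\cdot,\hat a)$. ∎

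### C. The Exact Trade-off

**Theorem 5.5.** Let $r+1\le d<n_*$. Among noisy abstractions of dimension $d$, the least order of $\mathcal A(R)$ as $R\to\infty$ is $R^{(n_*-1)/(d-1)}$. Among those with a continuous SPSF, the least order is the same if $d\ge r+2$, and it is $R^{n_*-r}$ if $d=r+1$. Each order is attained by smooth abstractions with standard SPSFs whose constants are arbitrarily close to those in Proposition 3.1.

*Proof.* The lower bounds are Theorems 4.4 and 4.5. For the upper bounds, apply Theorem 5.4 to the abstraction of Proposition 3.1, with $m=n_*$. Use Code 3 if $d\ge r+2$. If $d=r+1$, use Code 2 for a Borel SPSF and Code 1 for a continuous one. ∎

**Corollary 5.6.** For $q\ge1$, the least dimension of a noisy abstraction with $\mathcal A(R)=O(R^q)$ is

$$\min\Big\{n_*,\ \max\Big\{r+1,\ 1+\Big\lceil\frac{n_*-1}{q}\Big\rceil\Big\}\Big\}.$$

In particular, a noisy abstraction whose map $\hat f$ grows at most linearly has dimension at least $n_*$.

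*Proof.* Dimension $n_*$ is attained by Proposition 3.1 with noise added. Smaller dimensions are decided by Theorems 4.3 and 5.5. Linear growth of $\hat f$ implies $\mathcal A(R)=O(R)$. ∎

**Remark 5.7.** For standard SPSFs, the small-gain condition of [1, Theorem 4.2] consists of strict inequalities that are continuous in the constants $\lambda$ and $\rho_1$ of the subsystems. If it holds for the linear abstractions of a network, it therefore holds for the compressed ones when $\theta$ is close to one.

**Remark 5.8.** The compression retains the inputs of (4). Start it at $\hat a$ and apply any causal inputs. By (16) and (17), the decoded state $\xi(\hat x(k))$ obeys (4) up to a disturbance of mean square $O(\eta^2)$ at every step. Theorem 5.4 also allows matrices $\hat B$ other than $\hat D$, provided that $\operatorname{rank}[\hat D,\hat B]\le s$.

## VI. Example

Consider two delay lines of length 12 that feed an actuated buffer, so that $n=25$. The matrices are given by

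$$Ae_i=e_{i+2}\ \ (i\le22),\qquad Ae_{23}=Ae_{24}=Ae_{25}=e_{25},$$

$$B=e_{25},\qquad D=[e_1,e_2],\qquad C=[e_{23},e_{24},e_{25}]^T,$$

and $F$ is arbitrary. The pair $(A,B)$ is stabilizable. Each initial coordinate appears in the output regardless of $\nu$, so $\mathcal V^*=\{0\}$. With $K_0=0$, we have $\mathcal R_j=\operatorname{span}\{e_1,\dots,e_{2j},e_{25}\}$ for $1\le j\le12$. Hence $r=2$ and $n_*=24$.

By Theorem 4.3, every noise-free abstraction needs 24 states, however large its constant $\psi$. Noisy abstractions exist exactly for $d\ge3$. Theorem 5.5 gives the following amplitude exponents.

| Dimension $d$ | 3 | 4 | 12 | 13 |
|---|---|---|---|---|
| Volume count $n_*/d$ | $8$ | $6$ | $2$ | $24/13$ |
| Exact, Borel SPSF | $23/2$ | $23/3$ | $23/11$ | $23/12$ |
| Exact, continuous SPSF | $22$ | $23/3$ | $23/11$ | $23/12$ |

Quadratic amplitude thus permits 13 states, but not the 12 that the volume count suggests. With three states, requiring a continuous SPSF nearly doubles the exponent.

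## VII. Discussion

For stabilizable linear subsystems, the construction of [1] attains the dimension $n_*$ once $\mathcal V^*$ is removed. We showed that no continuous noise-free abstraction does better. For continuous abstractions whose independent additive noise has a density, we determined the smaller dimensions that are possible and the exact order of the amplitude that each requires.

Every exponent $q$ in Theorem 5.5 satisfies $qd>n_*$. A grid of fixed mesh on the ball of radius $\mathcal A(R)$ therefore has asymptotically more cells than the $O(R^{n_*})$ needed for the linear abstraction. Reducing the dimension below $n_*$ thus gives no saving for synthesis by uniform gridding of that ball.

The lower bounds use the requirement that one abstraction serve internal inputs of every size. We have not treated bounded input sets or singular or state-dependent abstract noise, and we have not optimized the constants.
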